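# Tight Time–Memory Trade-offs for Rematerialization on Computation Graphs of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The intermediate tensors of a large neural network often do not fit in the memory of an accelerator. *Rematerialization* discards some of them and computes them again when they are needed. Its cost is well understood for chains, but not for networks with branches and long skip connections. Kumar et al. showed that a computation graph with $n$ vertices, bounded in-degree and treewidth $k$ can be executed in $O(k\log n)$ memory with $n^{O(\log k)}$ operations. They left open whether fewer operations suffice in the same memory.

In this paper, we settle this question and determine the worst-case trade-off. For treewidth $k$ and memory $\lambda k\log n$, the number of operations is $n^{1+\Theta(\log k/\log\lambda)}$, so the order of their exponent is optimal. For fixed pathwidth $k$, we reduce the number of operations in $O(k\log n)$ memory to $O(n\log^{k-1}n)$ and prove a matching lower bound. Finally, for fixed $k$ and memory $n^a$ with $1/\ell<a<1/(\ell-1)$, we find the exact asymptotic slowdown. It is $k^{\ell-1}$ for treewidth $k$ and $\binom{k+\ell-2}{k-1}$ for pathwidth $k$.

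## 1. Introduction

### 1.1. The Recomputation Cost Problem in Deep Learning

Memory limits the size of the neural networks that we can train. Backpropagation uses an activation long after it was produced, and long skip connections have the same effect within the forward pass. A standard remedy is to keep a few tensors as *checkpoints* and to recompute the *segments* between them [3, 8].

For a chain of $n$ layers the price of this remedy is known. Memory $O(\ell n^{1/\ell})$ suffices if every layer may be computed $\ell$ times, and logarithmic memory costs a logarithmic slowdown [8, 9].

Most modern networks are not chains, but their computation graphs often have small treewidth. Kumar, Purohit, Svitkina, Vee and Wang [11] used this fact to obtain a general guarantee. For treewidth $k$ and bounded in-degree, their schedule stores $O(k\log n)$ tensors and performs $n^{O(\log k)}$ operations. The exponent grows with the width, and they asked whether the number of operations can be reduced without losing the memory guarantee.

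Our work answers this question. The answer is negative for treewidth. There are graphs of in-degree two on which every schedule with $O(k\log n)$ memory performs $n^{1+\Omega(\log k)}$ operations. The slowdown is a power of $n$ already for treewidth two, and it is superpolynomial when $k$ is a small power of $n$. The answer is positive for pathwidth, where the optimal slowdown for fixed $k$ is $\Theta(\log^{k-1}n)$.

In this paper, we first give a recursive algorithm that divides the computation into *connected phases*. With $\ell$ levels it computes each tensor at most $k^{\ell-1}$ times for treewidth $k$, and at most $\binom{k+\ell-2}{k-1}$ times for pathwidth $k$ (Theorem 1). We then give a second algorithm whose memory is linear in $k$ (Theorem 2). Finally, we show that both counts of the first algorithm are asymptotically exact (Theorem 3), and we prove matching lower bounds for the second algorithm (Theorems 4 and 5).

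### 1.2. Analysis of Rematerialization

A *computation graph* $G$ is a directed acyclic graph with $n\ge2$ vertices and in-degree at most $\Delta\ge1$. A vertex stands for an operation and the tensor that it produces. It *reads* its predecessors.

A *schedule* is a sequence of steps that starts with empty memory. There are two kinds of steps.

- *Compute* a vertex whose predecessors are all in memory, and put it in memory.
- *Free* a vertex.

Every vertex must be computed at least once. If $G$ has a single sink, this is the same as computing the sink. The *length* of a schedule is its number of compute steps. Its *peak memory* is the largest number of vertices in memory at one time.

This is the black pebble game, and it is the model of [11] with unit sizes and costs. For tensors of different sizes, our memory upper bounds are multiplied by the largest size. Logarithms have base two unless a base is shown. Connectivity and width refer to the underlying undirected graph.

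Training fits in the same model. For each forward vertex $v$ we add a gradient vertex, which reads $v$, the predecessors of $v$, and the gradient vertices of the successors of $v$. We call the result the *training graph*.

## 2. Related Work

This section reviews the known schedules and the lower bound techniques on which we build.

### 2.1. Checkpointing a chain

Griewank [8] introduced binomial checkpointing, and Griewank and Walther [9] give optimal schedules for uniform chains. Chen et al. [3] applied checkpointing to deep networks, and Beaumont et al. [1] studied chains with layers of different sizes.

The chain method extends to arbitrary programs by storing the entire live state of the forward computation at each checkpoint [15]. However, this state can have size $\Omega(n)$ at constant pathwidth, as it does in a bidirectional recurrent network.

### 2.2. Scheduling general computation graphs

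Jain et al. [10] search for schedules by integer programming. Fomin et al. [7] showed that meeting a memory budget under a fixed cap on recomputation is strongly NP-complete for weighted graphs of treewidth two. These works concern the optimization of a given instance.

Recursive pebbling through separators goes back to Lipton and Tarjan [13]. The closest work to ours is that of Kumar et al. [11], who recurse on a central bag of a tree decomposition. Section 4.1 is a direct multiway version of their algorithm. The new algorithmic ideas are in Sections 3.2 and 4.2.

### 2.3. Proving lower bounds by pebbling

Strong time–space trade-offs are known for the pebble game [2, 5, 12], and Nordström [14] surveys many of them. To our knowledge, they do not give our bounds when the memory exceeds the treewidth by a logarithmic factor.

We use two ideas from this literature. Paths that repeatedly read the outputs of a recursively built graph appear in the construction of Carlson and Savage [2]. Counting recomputation separately at each distance scale, as in our Lemma 7, follows the lower bound of Coppersmith and Jakobsson [4] for hash chains.

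### 2.4. Summary

Table 1 compares the worst-case lengths for in-degree two and width $k\ge2$. In the last three rows, $k$ is fixed. The theorems give the precise ranges of the parameters.

| Graphs | Memory | Kumar et al. [11] | This paper |
|---|---|---|---|
| treewidth $k$ | $\Theta(k\log n)$ | at most $n^{O(\log k)}$ | $n^{1+\Theta(\log k)}$ |
| treewidth $k$ | $\lambda k\log n$ | | $n^{1+\Theta(\log k/\log\lambda)}$ |
| pathwidth $k$ | $\Theta(k\log n)$ | at most $n^{O(\log k)}$ | $\Theta(n\log^{k-1}n)$ |
| treewidth $k$ | $n^a$, $\frac1\ell<a<\frac1{\ell-1}$ | | $(k^{\ell-1}-o(1))\,n$ |
| pathwidth $k$ | $n^a$, $\frac1\ell<a<\frac1{\ell-1}$ | | $\big(\binom{k+\ell-2}{k-1}-o(1)\big)\,n$ |

*Table 1: Worst-case schedule length on graphs of bounded width.*

## 3. Bounded-Width Scheduling Problem

### 3.1. Problem Definition

A *tree decomposition* of $G$ is a tree $T$ with a *bag* $X_t$ of vertices at each node $t$. The bags that contain a given vertex form a nonempty subtree, and the two ends of every edge share a bag. The decomposition has width at most $k$ if every bag has at most $k+1$ vertices. It is a *path decomposition* if $T$ is a path. The treewidth and the pathwidth are the smallest widths of the two kinds. Our algorithms take the decomposition as input.

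Consider the graphs with at most $n$ vertices, in-degree at most two and treewidth at most $k$. Let $L_{\rm tree}(n,k,S)$ be the smallest $L$ such that each of them has a schedule of length at most $L$ and peak memory at most $S$. Define $L_{\rm path}(n,k,S)$ in the same way for pathwidth. The *bounded-width scheduling problem* is to determine these two functions.

We root $T$, at an end if it is a path. For a vertex set $P$, let $T(P)$ be the set of nodes whose bags meet $P$. For a node set $Y$, let $X(Y)$ be the union of its bags, and call the components of $T-Y$ the *regions* of $Y$. We use three standard facts.

- **(F1)** If $P$ is connected, then $T(P)$ is a subtree, and $P$ meets $X_t\cap X_{t'}$ for every edge $tt'$ of this subtree.
- **(F2)** A vertex outside $X(Y)$ has all its bags in one region. Two adjacent vertices outside $X(Y)$ have the same region.
- **(F3)** Closing $Y$ under lowest common ancestors at most doubles its size. Each region of the closed set is adjacent to at most two of its nodes (see, e.g., [6]).

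We select checkpoints with the usual separator argument.

**Lemma 1.** *For every vertex set $A$ and every $\sigma>0$, there is a set $Z$ of at most $|A|/\sigma$ nodes such that each component of $A\setminus X(Z)$ has fewer than $\sigma$ vertices.*

*Proof.* While at least $\sigma$ vertices of $A$ are unmarked, take a lowest node $t$ whose subtree contains at least $\sigma$ of them in its bags. Add $t$ to $Z$ and mark these vertices. This happens at most $|A|/\sigma$ times.

A component with no marked vertex has fewer than $\sigma$ vertices. For any other component, let $t$ be the first node that marks one of its vertices. The component avoids $X_t$, so its bags lie in the subtree of one child of $t$. By the choice of $t$, it has fewer than $\sigma$ vertices. ∎

Both of our algorithms are recursive. Given a number $\ell$ of levels, we fix $b=\lceil n^{1/\ell}\rceil$. A call at level $j$ receives a *task*, which is a set $A$ of at most $b^j$ vertices. It must compute every vertex of $A$, while its callers hold in memory all predecessors of $A$ that lie outside $A$.

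A call may *keep* a vertex. Once this vertex is in memory, possibly through a nested call, it stays there until the call releases it or returns. A vertex is freed when no active call keeps it. A call at level one computes $A$ in topological order and keeps all of $A$.

### 3.2. Connected Phases

In this section every task is connected, and we start with one task for each component of $G$. We contract edges of $T$ between equal bags, so that adjacent bags share at most $k$ vertices.

A call at level $j\ge2$ has two steps.

1. Divide $A$ into a few connected phases that can be executed in order.
2. Keep enough vertices so that a phase recomputes old vertices only in the regions that it enters.

Connectivity will ensure that at most $k$ phases enter a region.

For step 1, apply Lemma 1 with $\sigma=b^{j-1}/\Delta$ and let $C=A\cap X(Z)$. If this set is empty, let $C$ consist of any one vertex of $A$. List the checkpoints $C$ in topological order as $c_1,\dots,c_q$. Then $q\le(k+1)\Delta b$.

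**Lemma 2.** *There is a partition of $A$ into connected sets $P_1,\dots,P_q$ such that $P_i\cap C=\{c_i\}$ and no edge goes from a later set to an earlier one.*

*Proof.* Let $\varphi(v)$ be the largest $i$ such that a directed path in $A$, possibly of length zero, leads from $c_i$ to $v$. Let $\varphi(v)=0$ if there is no such $i$. Then $\varphi(c_i)=i$, and $\varphi$ does not decrease along an edge. If $\varphi(v)=i\ge1$, every vertex on a path in $A$ from $c_i$ to $v$ has value $i$. Therefore $\varphi^{-1}(i)$ is connected.

Consider a component of $\varphi^{-1}(0)$. Since $A$ is connected, some edge joins it to the rest of $A$. All such edges leave the component and end at vertices of positive value. Add the component to $\varphi^{-1}(i)$, where $i$ is the smallest of these values. This preserves both connectivity and the order of the edges. ∎

We call the sets $P_i$ *phases*. For step 2, let $Y$ consist of the top node of each subtree $T(P_i)$. If $T$ is a path, add the bottom node of each $T(P_i)$ as well. Define

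$$H=C\cup\big(A\cap X(Y)\big),\qquad K=H\cup\{u\in A: u\text{ is a predecessor of a vertex of }H\}.$$

Phase $P_i$ *enters* a region of $Y$ if $T(P_i)$ meets it. During phase $i$ we compute the set

$$W_i=P_i\cup\{v\in(P_1\cup\dots\cup P_{i-1})\setminus H:\ P_i\text{ enters the region of }v\}.\tag{1}$$

Algorithm 1 lists the resulting procedure.

> **Algorithm 1** Phases$(A,j)$, for $j\ge2$
>
> 1. Find $C$, the phases, and $K$. Keep $K$.
> 2. For $i=1$ to $q$:
>    - Find the components of $W_i\setminus\{c_i\}$.
>    - Merge $c_i$ with the components that contain its predecessors. Execute this task at level $j-1$.
>    - Execute each remaining component at level $j-1$.

For correctness we must check that the subtasks are small and connected, and that their inputs are in memory.

The only checkpoint in $W_i$ is $c_i$. Hence each component of $W_i\setminus\{c_i\}$ has fewer than $b^{j-1}/\Delta$ vertices. At most $\Delta$ of them are merged with $c_i$, and each of these is adjacent to $c_i$. The merged task is therefore connected and has at most $b^{j-1}$ vertices.

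Next, let $u\in A\setminus W_i$ be a predecessor of $v\in W_i$. By Lemma 2, $u$ belongs to a phase before $P_i$. Suppose that $u\notin K$. Then neither $u$ nor $v$ is in $H$, so they have the same region by (F2). Phase $P_i$ enters this region because $v\in W_i$. Equation (1) then gives $u\in W_i$, a contradiction. Thus $u\in K$, and $u$ is in memory.

Within $W_i$, the merged task contains all its own predecessors. The other subtasks need only $c_i$ in addition, which is computed before them and kept. This proves correctness.

We now bound the memory. Since $|Y|\le2q$, we have

$$|K|\le(\Delta+1)(2k+3)q=O(k^2\Delta^2b).$$

At most one call per level is active, so the peak memory is $O(k^2\Delta^2\ell b)$.

It remains to count computations. A vertex of $H$ belongs to exactly one subtask. Any other vertex belongs to at most one subtask for each phase that enters its region. The top node of such a phase lies outside the region, so its subtree contains the edge from the top of the region to its parent. By (F1), the phase contains one of the at most $k$ vertices shared across this edge.

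The phases are disjoint, so every vertex belongs to at most $k$ subtasks. Over all levels, it is computed at most $k^{\ell-1}$ times.

On a path decomposition, the subtasks also become narrower. Fix a vertex $v$, let $t$ be the top node whose bag contains $v$, and put $\Gamma=X_t\setminus\{v\}$. Then $|\Gamma|\le k$.

**Lemma 3.** *Suppose that $T$ is a path, $w\ge1$, and $|A\cap\Gamma|\le w$. A call on $A$ at level $j$ computes $v$ at most $f(j,w)=\binom{j+w-2}{w-1}$ times.*

*Proof.* We use induction on $j$, with $f(1,w)=1$. Let $j\ge2$ and $v\in A$. If $v\in H$, the count is at most $f(j-1,w)\le f(j,w)$.

Otherwise, let $i_1<\dots<i_r$ be the indices with $v\in W_{i}$. Each $T(P_{i_a})$ meets the region of $v$ and has both ends outside it. It therefore contains $t$ and the parent of $t$. By (F1), $P_{i_a}$ contains a vertex shared by these two bags, and this vertex is in $\Gamma$.

It follows that $r\le w$. Moreover, $W_{i_a}$ is disjoint from all later phases, so $|W_{i_a}\cap\Gamma|\le w-r+a$. The count is at most

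$$\sum_{a=1}^{r}f(j-1,w-r+a)\le\sum_{x=1}^{w}f(j-1,x)=f(j,w).\qquad∎$$

These bounds together give our first theorem.

**Theorem 1.** *Given a tree decomposition of width $k\ge1$ and an integer $\ell\ge1$, Algorithm 1 produces a schedule with peak memory $O(k^2\Delta^2\ell n^{1/\ell})$ that computes every vertex at most $k^{\ell-1}$ times. Given a path decomposition, it computes every vertex at most $\binom{k+\ell-2}{k-1}$ times.*

The counts hold for each vertex separately, so they also bound the slowdown when operations have different costs. For pathwidth two the count is $\ell$, as for a chain.

## 4. Memory Linear in the Width

The memory of Algorithm 1 is quadratic in $k$. To preserve the guarantee of [11], we now allow more recomputation and make the memory linear in $k$. Tasks need not be connected in this section.

### 4.1. Tree Decompositions

At level $j\ge2$, apply Lemma 1 with $\sigma=b^{j-1}$ and close $Z$ under lowest common ancestors. The checkpoint set $C=A\cap X(Z)$ has at most $2b(k+1)$ vertices. A *segment* is the set of vertices of $A\setminus C$ that lie in one region of $Z$.

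Every segment has fewer than $b^{j-1}$ vertices. Indeed, the proof of Lemma 1 uses only that the bags of a component lie in one region, and enlarging $Z$ only splits or shrinks regions.

Fix a topological order of $C$ and consider a segment $D$. Its neighbors in $C$ lie in the at most two bags adjacent to its region. List them in order as $c_1,\dots,c_q$, where $q\le2k+2$.

For $1\le i\le q+1$, let $D_i$ consist of the vertices of $D$ that cannot be reached from any of $c_i,\dots,c_q$ by a directed path whose other vertices are in $D$. Then $D_1\subseteq\dots\subseteq D_{q+1}=D$. The $i$-th *visit* to $D$ executes $D_i$ at level $j-1$.

> **Algorithm 2** Visits$(A,j)$, for $j\ge2$
>
> 1. Find $C$ and the segments. Keep $C$.
> 2. For each $c\in C$ in topological order:
>    - Keep the predecessors of $c$ for the duration of this iteration.
>    - Make the next visit to each segment adjacent to $c$.
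>    - Compute $c$.
> 3. Make the last visit to each segment.

Every predecessor of $D_i$ in $A$ belongs to $D_i\cup\{c_1,\dots,c_{i-1}\}$. Every predecessor of $c_i$ in $D$ belongs to $D_i$, by the topological order. Thus the schedule is valid.

A call keeps $O(kb+\Delta)$ vertices and visits each segment at most $2k+3$ times. Each vertex is therefore computed at most $(2k+3)^{\ell-1}$ times.

### 4.2. Path Decompositions

On a path decomposition we avoid revisiting the finished middle part of a segment. We keep its two boundary bags, and move them outward as that part grows.

Let $\rho$ be the region of $D$. The vertices still pending after visit $i$ form the set

$$U_i=(D\setminus D_i)\cup\{c_i,\dots,c_q\}.$$

Each component of $U_i$ contains a checkpoint, which has a bag outside $\rho$. By (F1), the component occupies a prefix or a suffix of $\rho$. Hence the nodes of $\rho$ whose bags avoid $U_i$ form an interval $J_i$, possibly empty. With $J_0=\emptyset$, we have $J_0\subseteq J_1\subseteq\dots\subseteq J_{q+1}=\rho$.

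Let $E_i=D\cap X(J_i)$, which is a subset of $D_i$ for $i\ge1$. Let $K_i$ consist of the vertices of $D$ in the first or last bag of $J_i$. We modify visit $i$ so that it executes only $D_i\setminus E_{i-1}$. During the visit we keep $K_{i-1}\cup K_i$, and afterwards we keep $K_i$.

The modified schedule is valid for three reasons.

- Every vertex of $D$ is still computed in the first visit $i$ for which it belongs to $D_i$.
- Suppose that $u\in E_{i-1}$ is read by $c_i$ or by a vertex of $D\setminus E_{i-1}$. The reader has no bag in $J_{i-1}$. Thus $u$ has bags inside and outside $J_{i-1}$, and $u\in K_{i-1}$.
- Since $J_{i-1}\subseteq J_i$, we have $K_i\cap E_{i-1}\subseteq K_{i-1}$. Every vertex of $K_i$ is therefore already in memory or is computed during visit $i$.

A path has $O(b)$ regions, so a call still keeps $O(kb+\Delta)$ vertices.

Now fix a vertex $v$ and any bag $X_t$ that contains it. Let $g(j,w)$ be the largest number of computations of $v$ in a level-$j$ call whose task contains at most $w$ other vertices of $X_t$. Put $g(j,-1)=0$. A checkpoint is computed once, and $g(1,w)\le1$.

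Suppose that $v$ is in a segment, and let $i^*$ be the first index with $t\in J_{i^*}$. The visits after $i^*$ omit $v$. Each visit $i<i^*$ omits a vertex of $U_i\cap X_t$. If such a visit contains $v$, it contains at most $w-1$ other vertices of $X_t$. So $v$ is computed at most $g(j-1,w)+(2k+2)g(j-1,w-1)$ times. Induction and Pascal's rule give

$$g(\ell,w)\le\sum_{x=0}^{w}\binom{\ell-1}{x}(2k+2)^x\le e^{2k+2}\ell^{w}.\tag{2}$$

To use (2) with $w=k-1$, we prepare the decomposition before running the algorithm. Order the vertices by their first bag. For each vertex $v$, form a new bag from $v$ and the earlier vertices in the first bag of $v$. This is a path decomposition of width at most $k$ in which every bag introduces exactly one vertex.

Call a vertex *local* if it occurs in only one new bag. Two local vertices never share a bag, so they are not adjacent. Finally, insert between consecutive bags their intersection. Every nonlocal vertex now lies in a bag of size at most $k$, and it is computed at most $e^{2k+2}\ell^{k-1}$ times.

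For each local vertex, we retain its first computation and those computations that are read before the vertex is next freed or computed. We delete the others from the schedule. This preserves validity and does not increase memory. Only nonlocal vertices read local ones, and each computation reads at most $\Delta$ values. At most $n+\Delta n e^{2k+2}\ell^{k-1}$ computations of local vertices remain. We have proved the following theorem.

**Theorem 2.** *Given a tree decomposition of width $k\ge1$ and an integer $\ell\ge1$, Algorithm 2 produces a schedule with peak memory $O(\ell(kn^{1/\ell}+\Delta))$ and length at most $(2k+3)^{\ell-1}n$. Given a path decomposition, the modified algorithm has the same memory bound and length at most $(\Delta+2)e^{2k+2}\ell^{k-1}n$.*

With $\ell=\lceil\log n\rceil$ the memory is $O((k+\Delta)\log n)$. For fixed pathwidth and in-degree, the length is then $O(n\log^{k-1}n)$.

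## 5. Lower Bounds

The bounds in this section apply to all schedules, including those that interleave different parts of the graph.

### 5.1. Runs and Hard Graphs

*Time* $t$ is the state after step $t$. The interval $[t,t']$ contains steps $t+1,\dots,t'$, and two intervals are *disjoint* if they share no step.

We consider subgraphs with designated *outputs* and a threshold $\theta$. A subgraph is *light* at a given time if fewer than $\theta$ of its vertices are in memory. A *run* of the subgraph is an interval such that

- the subgraph is light at its start, and
- every output is in memory at some time in the interval.

The *cost* of a run is the number of its steps that compute vertices of the subgraph. Costs add over runs that are disjoint in time or belong to vertex-disjoint subgraphs.

Our first two constructions have one output and $\theta=1$, so a run starts with no vertex of the subgraph in memory. We often use the following fact. Suppose that a directed path has no vertex in memory at the start of an interval, and its last vertex is in memory later in the interval. Then all its vertices are computed in the interval, and their first computations occur in path order.

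**Narrow graphs.** Fix $p\ge1$ and $m,r\ge2$. The graph $N_0$ is a directed path with $p$ vertices. The graph $N_h$ consists of $m$ copies of $N_{h-1}$, called its *children*, and a new directed path divided into $r$ *rounds* of $m$ vertices. Each round reads the outputs of the children, one per vertex. Odd rounds read them in increasing order and even rounds in decreasing order. The output of $N_h$ is the last vertex of its path.

This graph has in-degree at most two and at most $(p+2r)m^h$ vertices. Its treewidth is at most $r$. To see this, start with a bag containing the output of child 1 and the $r$ vertices that read it. Drop the output. Advance each round in turn to child 2, by adding its new vertex and then dropping its old one. Add the output of child 2, and continue. Attach the decomposition of each child at the bag containing its output.

**Alternating grids.** Take a grid with $k$ rows. Direct odd rows to the right, even rows to the left, and each column from row 1 toward row $k$. Replace every vertex of row 1 by a directed path with $p$ vertices, of which row 2 reads the last. The in-degree is at most two. Advancing the rows one at a time from column to column gives a path decomposition of width at most $k$.

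For an interval $I$ of columns, let the *block* $B(I,j)$ consist of rows $1,\dots,j$ in these columns. A directed path passes through the whole block, row by row. Its last vertex is the output of the block.

### 5.2. Polynomial Memory

When the number of parts is much larger than the memory, almost every part must be recomputed in every round.

**Lemma 4.** *In a schedule with peak memory at most $S\le m$:*

1. *every run of $N_h$ costs at least $p\,r^h(m-S)^h$;*
2. *every run of $B(I,j)$ with $|I|=m^h$ costs at least $p\binom{h+j-1}{j-1}(m-S)^h$.*

*Proof.* Both statements hold for $h=0$. Let $h\ge1$, and let $t_0$ be the start of the run.

For $N_h$, let $t_i$ be the first time in the run at which the last vertex of round $i$ is in memory. All of round $i$ is computed in $[t_{i-1},t_i]$. At time $t_{i-1}$ at least $m-S$ children have no vertex in memory, and the interval is a run of each of them. Summing over the $r$ rounds proves the first statement by induction.

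For $B(I,j)$, define $t_i$ in the same way for row $i$, and split $I$ into $m$ equal intervals. For at least $m-S$ of these intervals $I'$, the time interval $[t_{i-1},t_i]$ is a run of $B(I',i)$. The second statement follows by induction from $\sum_{i=1}^{j}\binom{h+i-2}{i-1}=\binom{h+j-1}{j-1}$. ∎

**Theorem 3.** *Fix $k,\ell\ge2$. If $S=\omega(n^{1/\ell})$ and $S=o(n^{1/(\ell-1)})$, then*

$$L_{\rm tree}(n,k,S)=\big(k^{\ell-1}-o(1)\big)n,\qquad L_{\rm path}(n,k,S)=\left(\binom{k+\ell-2}{k-1}-o(1)\right)n.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, fix $p$, and put $h=\ell-1$ and $m=\lfloor(n/(p+2k))^{1/h}\rfloor$. Use $N_h$ with $r=k$, and the alternating grid with $m^h$ columns. Each has at most $n$ vertices, and a complete schedule is a run of the whole graph. Since $S=o(m)$,

$$p(m-S)^h=\Big(\frac{p}{p+2k}-o(1)\Big)n.$$

The theorem follows from Lemma 4, because $p$ can be arbitrarily large. ∎

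### 5.3. Treewidth and Logarithmic Memory

Lemma 4 needs more children than memory cells, so it cannot give an exponent that grows with $k$. The stronger bound rests on two observations.

- A schedule can avoid recomputing many children only by holding them in memory. Some children must then be computed with less memory.
- We can force a schedule to spend $\Omega(k)$ memory to hold one child, while the treewidth stays at most $k$ for any number of children.

#### 5.3.1. The First Observation

Consider any family $G_0,G_1,\dots$ with outputs and a common threshold $\theta$, in which $G_h$ contains $m$ vertex-disjoint copies of $G_{h-1}$ as children. Assume that $4$ divides $m$.

Every child is light at the start of a run of $G_h$. For a time $t$ in the run and a child $c$, let $t_c\le t$ be the last time in the run at which $c$ is light. We say that $c$ is *held* at time $t$ if $t_c<t$ and $[t_c,t]$ is a run of $c$.

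The family has *repetition factor* $\alpha\ge1$ if it satisfies two conditions.

1. Every run of $G_0$ costs at least one.
2. For $h\ge1$, if fewer than $m/2$ children are held at every time in a run of $G_h$, then this run contains at least $\alpha m$ runs of children, and the runs of any one child are disjoint.

**Lemma 5.** *Suppose that the family has repetition factor $\alpha$. A run of $G_h$ during which at most $s$ of its vertices are in memory at any time costs at least*

$$\Phi(h,s)=(\alpha m)^h(4\alpha)^{-4s/(\theta m)}.$$

*Proof.* We use induction on $h$. The case $h=0$ holds because $\Phi(0,s)\le1$. Let $h\ge1$. If fewer than $m/2$ children are held at every time, the cost is at least $\alpha m\,\Phi(h-1,s)=\Phi(h,s)$.

Otherwise, choose $m/2$ children that are held at the same time $t$. Their times $t_c$ are distinct, since step $t_c+1$ computes a vertex of $c$. Call the $m/4$ children with the smallest times *early* and the others *late*.

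No early child is light at any time in the run $[t_c,t]$ of a late child $c$. Hence at most $s-\theta m/4$ vertices of $c$ are in memory during that run. The late children together cost at least

$$\frac m4\,\Phi\Big(h-1,\ s-\frac{\theta m}{4}\Big)=\frac m4\cdot4\alpha\,\Phi(h-1,s)=\Phi(h,s).\qquad∎$$

#### 5.3.2. The Second Observation

We now define the *wide graphs* $F_h$. Let $R$ be a positive multiple of $8$, and let $\theta=R/2$. The graph $F_0$ consists of $R$ isolated vertices, all of which are outputs.

The graph $F_h$ has $m$ children and $R$ new vertex-disjoint directed paths, called *rounds*. Round $i$ has $i-1+mR$ vertices, and its last vertex is the output $y_i$. Each vertex of the round reads one value besides its predecessor on the path. These values are, in order,

$$y_1,\dots,y_{i-1},\quad\text{the }R\text{ outputs of child }1,\quad\dots,\quad\text{the }R\text{ outputs of child }m.$$

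Since every round begins by reading all earlier outputs, two rounds that are absent from memory cannot share one pass over the children.

The in-degree is at most two, and $y_R$ is the only sink when $h\ge1$. The rounds of $F_h$ have at most $2mR^2$ vertices in total, so $F_h$ has at most $5R^2m^h$ vertices.

The treewidth is at most $3R$. We build a path of bags, each containing $y_1,\dots,y_R$ and one current vertex of every round. First advance each round through the vertices that read earlier outputs. Then, for each child in turn, add its $R$ outputs, advance every round through the vertices that read them, and drop these outputs.

An advance needs one extra vertex, so a bag has at most $3R+1$ vertices. By induction, the decomposition of a child has a bag containing all its outputs. We attach that bag to one of our bags that contains them.

**Lemma 6.** *The wide graphs have repetition factor $R/8$. The narrow graphs with $r=2$ have repetition factor $3/2$.*

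*Proof.* Condition 1 holds for both families, since some output is absent from memory at the start of a run. For condition 2, consider a run that starts at $t_0$ and in which fewer than $m/2$ children are held at every time.

For $F_h$, choose rounds $i_1<\dots<i_{R/2}$ with no vertex in memory at time $t_0$. Let $t_j$ be the first time in the run at which $y_{i_j}$ is in memory. For $j\ge2$, round $i_j$ reads $y_{i_{j-1}}$ before it reads any child. Therefore $t_0<t_1<\dots<t_{R/2}$, and every output of every child is in memory at some time in each window $[t_{j-1},t_j]$.

A child that is never light in this window is held at time $t_j$. So more than $m/2$ children are light at some time in the window. For $j<R/2$, each of them has a run from that time to $t_{j+1}$. Taking the $R/4$ odd values of $j$ gives at least $Rm/8$ runs, and those of any one child are disjoint.

For $N_h$, define $t_1$ and $t_2$ as in Lemma 4. Every child $c$ has a run $[t_0,\tau]$, where $\tau\le t_1$ is the first time in the run at which its output is in memory. The child is not light at time $\tau$. If it is not held at time $t_1$, it must be light at some time $\tau'\in(\tau,t_1]$, and $[\tau',t_2]$ is a second run. More than $m/2$ children have such a second run. ∎

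#### 5.3.3. The Tight Bound

**Theorem 4.** *There are absolute constants $\lambda_0$ and $c_0$ such that, for all $k\ge2$, $\lambda\ge\lambda_0$ and $n\ge(\lambda k)^{c_0}$,*

$$L_{\rm tree}(n,k,\lambda k\log n)=n^{1+\Theta(\log k/\log\lambda)}.$$

*The constants in $\Theta$ are absolute, and the lower bound holds for graphs with a single sink.*

*Proof.* Put $S=\lambda k\log n$ and $\nu=\log_\lambda n$. We must show that the length is $nk^{\Theta(\nu)}$. We take $c_0=2000$ and make no attempt to optimize constants.

For the upper bound, apply Theorem 2 with $\ell=\lceil2\nu\rceil$. The memory is $O(\nu k\sqrt\lambda)$, which is at most $S$ when $\lambda_0$ is large. The length is at most $n(2k+3)^{2\nu}\le nk^{6\nu}$.

For the lower bound, let $m$ be the least multiple of $4$ with $m\ge\lambda^2$. Then $m\le\lambda^3$. We choose the family according to $k$.

- If $k<48$, use the narrow graphs with $r=2$ and $p=1$. Here $\theta=1$ and $\alpha=3/2$.
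- If $k\ge48$, use the wide graphs with $R=8\lfloor k/24\rfloor$. Here $\theta=4\lfloor k/24\rfloor$ and $\alpha=\lfloor k/24\rfloor$.

In both cases the graph $G_h$ has treewidth at most $k$ and fewer than $k^3m^h$ vertices. In addition,

$$\theta\ge k/48,\qquad\alpha\ge k^{1/10},\qquad4\alpha\le\alpha^5.$$

Let $h=\lfloor\log_m(n/k^3)\rfloor$. Since $n/k^3\ge\sqrt n$ and $\nu\ge2000$, we have $h\ge\nu/12\ge160$. Thus $S\le12\lambda kh\log\lambda$. For large $\lambda_0$,

$$\frac{4S}{\theta m}\le\frac{2304\,h\log\lambda}{\lambda}\le\frac h{10}.$$

By Lemmas 5 and 6, every run of $G_h$ costs at least

$$(\alpha m)^h\alpha^{-h/2}\ge m^hk^{h/20}.$$

Take $\lfloor n/(k^3m^h)\rfloor$ copies of $G_h$, and add a directed path that reads their sinks, one per vertex. The result has at most $n$ vertices, in-degree at most two, treewidth at most $k$, and a single sink. A complete schedule is a run of every copy. Its length is therefore at least

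$$\frac{n}{2k^3m^h}\cdot m^hk^{h/20}\ \ge\ nk^{h/20-4}\ \ge\ nk^{h/40}\ \ge\ nk^{\nu/480}.\qquad∎$$

Less memory cannot shorten an optimal schedule. Hence any budget $O(k\log n)$ forces length $n^{1+\Omega(\log k)}$, for all $k$ from $2$ up to a small power of $n$. This answers the question of Kumar et al. Within the range of the theorem, the exponent is bounded independently of $k$ exactly when $\lambda=k^{\Omega(1)}$.

The same obstruction occurs in training. Adding each gradient vertex to the bags of its forward vertex shows that the training graph has treewidth at most $2k+1$. For our graphs its in-degree is $O(k)$. Any schedule of the training graph restricts to a schedule of the forward graph, so the bound $n^{1+\Omega(\log k)}$ carries over.

### 5.4. Pathwidth and Logarithmic Memory

We return to the alternating grid, with $p=1$. Each row reads the previous row in reverse order. We show that the costs of these reversals multiply.

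**Lemma 7.** *Let the peak memory be at most $S$. Let $\Lambda\ge2$ be even, let $d\ge1$, and suppose that $\Lambda d\ge16S$. Divide a column interval $I$ into $m=\Lambda^d$ equal intervals, called cells. For $j\ge2$, every run of $B(I,j)$ contains at least $dm/8$ runs of blocks $B(Q,j-1)$ with $Q$ a cell, and the runs of any one cell are disjoint.*

*Proof.* Arrange the cells as the leaves of a complete $\Lambda$-ary hierarchy of intervals of depth $d$. Write $\|J\|$ for the number of cells in an interval $J$. Let $\tau(J)$ be the first time in the run at which a vertex of row $j$ in $J$ is in memory.

Order the children of each internal interval in the direction of row $j$. The first $\Lambda/2$ children form its *near half* and the others its *far half*. Call an internal interval *crowded* if, for every cell $Q$ in its near half, at least $\Lambda/4$ vertices in the columns of its far half are in memory at time $\tau(Q)$.

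Fix a cell $Q$. The intervals that have $Q$ in their near half have pairwise disjoint far halves. Hence at most $4S/\Lambda\le d/4$ of them are crowded. Summing over $Q$ gives

$$\sum_{J\text{ crowded}}\frac{\|J\|}{2}\le\frac{dm}{4}.$$

The sum of $\|J\|$ over all internal intervals is $dm$, so the uncrowded intervals contribute at least $dm/2$.

Let $J$ be uncrowded. Choose a cell $Q$ in its near half such that, at time $\tau(Q)$, fewer than $\Lambda/4$ vertices of the far half are in memory. At least $\Lambda/4$ children $J'$ in the far half have no vertex in memory at that time.

The first vertex of row $j$ in such a child $J'$ reads the output of $B(J',j-1)$. Thus $[\tau(Q),\tau(J')]$ is a run of $B(J',j-1)$. Every vertex of this block is computed in the run, so it is also a run of $B(Q',j-1)$ for each cell $Q'$ in $J'$. We obtain at least $\|J\|/4$ runs from $J$, and at least $dm/8$ in total.

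Finally, the run that $J$ supplies to a cell lies within $[\tau(J),\tau(J')]$, where $J'$ is the child containing that cell. These time intervals are disjoint along a root-to-leaf path of the hierarchy. ∎

**Theorem 5.** *There is an absolute constant $\lambda_0$ such that, for every fixed $k\ge2$ and all $\lambda_0\le\lambda\le n$,*

$$L_{\rm path}(n,k,\lambda k\log n)=\Theta\big(n(\log_\lambda n)^{k-1}\big).$$

*The constants in $\Theta$ depend only on $k$.*

*Proof.* Put $S=\lambda k\log n$. The upper bound follows from Theorem 2 with $\ell=\lceil2\log_\lambda n\rceil$, and the memory is bounded as in Theorem 4.

For the lower bound, take the alternating grid with $n'=\lfloor n/k\rfloor$ columns. Set

$$\Lambda=\big(64k^2\lceil\lambda\rceil\big)^2,\qquad d=\Big\lfloor\frac{\log_\Lambda n'}{k-1}\Big\rfloor,\qquad m=\Lambda^d.$$

If $d=0$ or $n'<\sqrt n$, then $\log_\lambda n$ is bounded in terms of $k$, and the trivial lower bound $n$ suffices. Otherwise,

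$$d\ge\frac{\log n}{4k\log\Lambda}=\Omega(\log_\lambda n).$$

Since $\Lambda/\log\Lambda\ge\sqrt\Lambda\ge64k^2\lambda$, we also have $\Lambda d\ge16S$.

A run of $B(I,1)$ with $|I|=1$ costs at least one. By Lemma 7 and induction on $j$, a run of $B(I,j)$ with $|I|=m^{j-1}$ costs at least $(dm/8)^{j-1}$.

Since $m^{k-1}\le n'$, the grid contains at least $n'/(2m^{k-1})$ disjoint intervals $I$ of $m^{k-1}$ columns. A complete schedule is a run of $B(I,k)$ for each of them. Its length is at least $(n'/2)(d/8)^{k-1}$, which is $\Omega(n(\log_\lambda n)^{k-1})$. ∎

## 6. Conclusion and Future Work

In this paper, we determine the worst-case cost of rematerialization on computation graphs of bounded width. When the memory allows $\ell$ levels of checkpoints, the slowdown is exponential in $\ell$ for fixed treewidth $k\ge2$, and it is a polynomial in $\ell$ of degree $k-1$ for fixed pathwidth $k$. As a consequence, the length $n^{O(\log k)}$ of Kumar et al. is optimal for treewidth up to the constant in the exponent. For pathwidth, the same memory permits length $O(n\log^{k-1}n)$, and this is also optimal.

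Several questions remain. We do not know the exact constant in the exponent of Theorem 4, or whether the counts of Theorem 1 can be attained with memory linear in $k$. Theorem 5 treats fixed pathwidth, and it would be useful to have a tight bound when the pathwidth grows with $n$. Finally, our results concern worst-case graphs, and we have not measured the schedules on practical networks.

## References

[1] Beaumont, O., Eyraud-Dubois, L., Herrmann, J., Joly, A., Shilova, A., 2019. Optimal checkpointing for heterogeneous chains: how to train deep neural networks with limited memory. arXiv:1911.13214.

[2] Carlson, D.A., Savage, J.E., 1982. Extreme time-space tradeoffs for graphs with small space requirements. Information Processing Letters 14, 223–227.

[3] Chen, T., Xu, B., Zhang, C., Guestrin, C., 2016. Training deep nets with sublinear memory cost. arXiv:1604.06174.

[4] Coppersmith, D., Jakobsson, M., 2002. Almost optimal hash sequence traversal, in: Financial Cryptography.

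[5] Demaine, E.D., Liu, Q.C., 2017. Inapproximability of the standard pebble game and hard to pebble graphs. arXiv:1707.06343.

[6] Fomin, F.V., Lokshtanov, D., Misra, N., Saurabh, S., 2012. Planar F-deletion: approximation, kernelization and optimal FPT algorithms, in: IEEE Symposium on Foundations of Computer Science.

[7] Fomin, I., Koryabkin, I., Sheludko, B., 2026. Peak-memory schedules you can trust: exact realization, certified optimality, and the limits of recomputation for inference. arXiv:2610.23328.

[8] Griewank, A., 1992. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optimization Methods and Software 1, 35–54.

[9] Griewank, A., Walther, A., 2000. Algorithm 799: Revolve: an implementation of checkpointing for the reverse or adjoint mode of computational differentiation. ACM Transactions on Mathematical Software 26, 19–45.

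[10] Jain, P., Jain, A., Nrusimha, A., Gholami, A., Abbeel, P., Keutzer, K., Stoica, I., Gonzalez, J.E., 2020. Checkmate: breaking the memory wall with optimal tensor rematerialization, in: Machine Learning and Systems.

[11] Kumar, R., Purohit, M., Svitkina, Z., Vee, E., Wang, J.R., 2019. Efficient rematerialization for deep networks, in: Advances in Neural Information Processing Systems 32.

[12] Lengauer, T., Tarjan, R.E., 1982. Asymptotically tight bounds on time-space trade-offs in a pebble game. Journal of the ACM 29, 1087–1130.

[13] Lipton, R.J., Tarjan, R.E., 1980. Applications of a planar separator theorem. SIAM Journal on Computing 9, 615–627.

[14] Nordström, J., 2013. Pebble games, proof complexity, and time-space trade-offs. arXiv:1307.3913.

[15] Siskind, J.M., Pearlmutter, B.A., 2018. Divide-and-conquer checkpointing for arbitrary programs with no user annotation. Optimization Methods and Software 33, 1288–1330.
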